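# Global estimation of spot volatility with price jumps: exact conditions for consistency and minimax rates in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of the spot variance path $c$ of an Itô semimartingale in $L^p[0,1]$, $1<p<\infty$, from $n$ equidistant noise-free returns. Suppose that $c$ and the local jump variance $\gamma_t=\int(x^2\wedge1)F_t(dx)$ have paths in $L^p$ and, if $p>2$, that the drift has paths in $L^{2p/(p+2)}$. The Gabor estimator of Dare & Fengler (2017), with frequency cutoff $H_n$ and threshold $u_n$, is consistent for all such processes if and only if $H_n\to\infty$, $nu_n\to\infty$ and $H_nu_n=O(1)$. The condition on $\gamma$ is sharp: under an integrable envelope $\gamma\le\Gamma$, consistent estimators exist only if $\Gamma\in L^p$.

We also find the minimax rate when $c$ is bounded, $\alpha$-Hölder and $s$-smooth in $p$-th mean, with $0<s\le1$ and $(s-1/p)_+\le\alpha\le s$. Here the drift is bounded in $p$-th mean, and the jump activity of order $r<2$ is bounded in $q$-th mean over time. The rate is
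$$n^{-s/(2s+1)}+n^{-(1-r/2)\theta},\qquad \theta=\frac{\alpha+1/p}{\alpha+1/(p\wedge q)}.$$
Given $\alpha$ and the radius of the class, a modified Gabor estimator attains it without knowledge of $s$, $r$ or $q$.

---

A global estimator of spot volatility targets the whole variance path, and its error is measured in a function space. For continuous prices, such estimators were built from wavelets by Genon-Catalot et al. (1992) and Hoffmann et al. (2012), and from Fourier series by Malliavin & Mancino (2002). Cuchiero & Teichmann (2015) gave a jump-robust version of the Fourier method.

The work closest to ours is Dare & Fengler (2017), who combine a Gabor expansion with the threshold of Mancini (2009). Their main result, Proposition 4.1, asserts consistency in $L^2$ for pathwise bounded volatility and Lévy jumps. It ties the tuning parameters to the unknown Lévy measure, and whenever jumps are present it allows only $o((n/\log n)^{1/5})$ frequencies. It gives no rate.

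Sharper results with jumps concern real-valued targets. Jacod & Protter (2012) treat spot volatility at a fixed time, and Boniece et al. (2025) obtain the rate $n^{-1/4}$ there for stable-like jumps of index below $20/11$. Jacod & Reiß (2014) give minimax bounds for integrated volatility, and Liu (2026) does so for leverage and volatility of volatility. These minimax results bound the jump activity uniformly in time. A global loss, however, is sensitive to short bursts of small jumps, which look like spikes of volatility.

We make three contributions, each for every $1<p<\infty$.

1. We determine exactly which tuning sequences make the Dare–Fengler estimator consistent over all Itô semimartingales whose variance and local jump variance lie in $L^p$, with an integrability condition on the drift if $p>2$ (Proposition 4.1). No path regularity or Lévy structure is needed, and any diverging number $o(n)$ of frequencies can be used.
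2. We show that no estimator is consistent under an integrable envelope for the local jump variance that is not in $L^p$ (Proposition 4.2).
3. For bounded volatility of smoothness at most one, with moment bounds on the drift and the jumps, we find the minimax rate up to constants (Proposition 5.1). The rate changes when the jump activity is less integrable in time than the loss. We know of no earlier volatility result in this regime.

The third result uses several existing ideas. Cosines of scaled returns come from Todorov & Tauchen (2012) and Jacod & Todorov (2014). Zhao & Wan (2023) project onto Lipschitz functions to remove clustered outliers in regression. Their exponent in one dimension, obtained up to logarithms, is our $\theta$ for $\alpha=q=1$ and $p=2$. The cutoff is selected by the method of Lepski (1990), in a form close to Goldenshluger & Lepski (2011). Finally, Liu (2026) showed that jumps which react to the price can reproduce extra Gaussian variance exactly. Our lower bound localizes that device in time.

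Section 1 sets out the model and Section 2 the frame inequalities. Section 3 handles continuous prices, Section 4 proves the two consistency results, and Section 5 derives the rates. Section 6 concludes. Four lemmas are proved in Appendix A.

## 1 Prices

All processes are defined on a filtered probability space satisfying the usual conditions.

**1.1 Definition** *An Itô semimartingale on $[0,1]$ is a process*
$$X_t=X_0+\int_0^tb_v\,dv+\int_0^t\sigma_v\,dW_v+x1_{\{|x|\le1\}}*(\mu-\nu)_t+x1_{\{|x|>1\}}*\mu_t. \tag{1.1}$$
*Here $W$ is a Brownian motion, $b$ and $\sigma$ are progressively measurable, and the jump measure $\mu$ has compensator $\nu(dt,dx)=F_t(dx)\,dt$. The processes $b$,*
$$c_t:=\sigma_t^2\qquad\text{and}\qquad\gamma_t:=\int(x^2\wedge1)\,F_t(dx) \tag{1.2}$$
*have integrable paths.*

We observe $X$ at $t_i=i/n$, $0\le i\le n$. An estimator is a Borel function of the observations with values in $L^p[0,1]$. For $0\le i<n$ put $I_i=[t_i,t_{i+1})$, $\Delta_iX=X_{t_{i+1}}-X_{t_i}$ and $E_i=E(\,\cdot\mid\mathcal F_{t_i})$. We identify a vector $(y_i)$ with the step function equal to $y_i$ on $I_i$.

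The norm of $L^p[0,1]$ is $\|\cdot\|_p$, and that of $L^p(P\otimes dt)$ is $[\,\cdot\,]_p$. For a process $y$, set $\bar y_i=n\int_{I_i}y$ and $(\mathcal Ey)_i=E_i\bar y_i$. By Jensen's inequality,
$$\|\bar y\|_m\le\|y\|_m,\qquad[\mathcal Ey]_m\le[y]_m,\qquad1\le m\le\infty. \tag{1.3}$$
Throughout, $p\in(1,\infty)$ is fixed, $p'$ is its conjugate and $\bar p=p\vee2$. Constants $C$ may change from line to line, but never depend on $n$ or on the frequency cutoff.

## 2 Frames

### 2.1 Gabor frames

We use the frames of Dare & Fengler (2017); see Christensen (2008) for background. Let $g$ be a real Lipschitz function on $\mathbb R$ that is nonzero exactly on an open interval of length $\ell<\infty$. Fix $0<a<1/\ell$ and $0<\tau<\ell$. For $h,k\in\mathbb Z$ put
$$g_k=g(\cdot-k\tau),\qquad\tilde g_k=\frac{ag_k}{\sum_jg_j^2},\qquad g_{h,k}(t)=e^{2\pi\mathrm ihat}g_k(t),\qquad\tilde g_{h,k}(t)=e^{2\pi\mathrm ihat}\tilde g_k(t).$$
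The denominator is positive, periodic and Lipschitz, so $\tilde g_k$ is Lipschitz. Only finitely many $k$ contribute on $[0,1]$.

The function $w(t,t')=\sum_kg_k(t)\tilde g_k(t')$ is nonnegative and Lipschitz. It equals $a$ on the diagonal and vanishes for $|t-t'|\ge\ell$. For an integer $H\ge1$, set $\Omega=(2H+1)\pi a$ and
$$K_H(t,t'):=\sum_k\sum_{|h|\le H}g_{h,k}(t)\overline{\tilde g_{h,k}(t')}=w(t,t')\frac{\sin\Omega(t-t')}{\sin\pi a(t-t')}. \tag{2.4}$$
The partial frame sum and its sampled version are
$$S_Hf(t)=\int_0^1K_H(t,t')f(t')\,dt',\qquad T_Hy(t)=\frac1n\sum_{i=0}^{n-1}K_H(t,t_i)y_i. \tag{2.5}$$

Since $K_H$ changes sign, we compare $T_H$ with a positive operator. For $H\le n$, group the cells $I_i$ into $H$ blocks $B$, each made of $\lfloor n/H\rfloor$ or $\lceil n/H\rceil$ consecutive cells. Then $1/(2H)\le|B|\le2/H$. Let $\mathcal A$ replace a function by its average on each block, so that
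$$\|\mathcal A|y|\|_p^p\le(2H)^{p-1}\sum_B\Big(\int_B|y|\Big)^p. \tag{2.6}$$

**2.1 Lemma** *Let $y\in\mathbb R^n$.*

1. *We have $|K_H(t,t')|\le C\min(H,|t-t'|^{-1})$ on $[0,1]^2$. For $f\in L^p$, $\|S_Hf\|_p\le C\|f\|_p$ and $S_Hf\to f$ in $L^p$.*
2. *If $H\le n$, then*
$$\|T_Hy-S_Hy\|_p\le C\frac Hn\|y\|_p,\qquad\|T_Hy\|_p\le C\|\mathcal A|y|\|_p\le C\|y\|_p.$$
3. *If $\phi$ is Lipschitz and $\phi(0)=\phi(1)=0$, then $|\int_0^1\phi\,T_Hy|\le C_\phi\|y\|_1$ for all $H$.*
4. *If $y\ge0$, then for all $H$,*
$$H^{p-1}\sum_{t_i\in[1/3,2/3]}(y_i/n)^p\le C\big(\|T_Hy\|_p+\|y\|_1\big)^p.$$

*Proof.* See Appendix A. □

### 2.2 Tapered sums

Section 5 needs frame sums that are also bounded on $L^1$. Define weights $j_{H,h}$ through Jackson's kernel,
$$J_H(x)=H^{-3}\Big(\frac{\sin\pi Hx}{\sin\pi x}\Big)^4=\sum_{|h|<2H}j_{H,h}e^{2\pi\mathrm ihx}.$$
With inner products taken over $[0,1]$, put
$$\tilde S_Hf=\sum_{h,k}j_{H,h}\langle f,\tilde g_{h,k}\rangle g_{h,k},\qquad U_Hf=\frac{\tilde S_Hf}{\tilde S_H1}.$$

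**2.2 Lemma** *We have $U_H1=1$, and the kernel of $U_H$ satisfies*
$$0\le U_H(t,t')\le CH(1+H|t-t'|)^{-4}. \tag{2.7}$$
*In particular, $\|U_Hf\|_m\le C\|f\|_m$ for $1\le m\le\infty$. There is a constant $\kappa$, depending only on $p$ and the frame, such that all martingale differences $\xi_0,\dots,\xi_{n-1}$ bounded by $2$ satisfy*
$$\sum_{H\ge1}E\big(\|U_H\xi\|_p-\kappa\sqrt{H/n}\big)_+\le Cn^{-1/2}.$$

*Proof.* See Appendix A. □

## 3 Volatility estimation: continuous prices

We begin with $M=\int_0^\cdot\sigma\,dW$ and its scaled squared returns $Q_i=n(\Delta_iM)^2$.

**3.1 Proposition** *Suppose that $\|c\|_p<\infty$ almost surely, $H_n\to\infty$ and $H_n/n\to0$. Then $\|T_{H_n}Q-c\|_p\to0$ in probability. Moreover, $\|Q\|_p=O_P(1)$, and $\|Q1_{\{Q>L_n\}}\|_p\to0$ in probability whenever $L_n\to\infty$.*

*Proof.* Stop $M$ when $\int_0^tc^p$ reaches a level $L$. This changes nothing on an event whose probability tends to one as $L\to\infty$, so we may assume $\|c\|_p^p\le L$. The Burkholder–Davis–Gundy inequality and (1.3) give
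$$[Q]_p\le C[\bar c]_p\le C[c]_p, \tag{3.8}$$
and hence $\|Q\|_p=O_P(1)$.

First let $c$ be bounded by a constant, and write $H=H_n$. The variables $\xi_i=Q_i-\bar c_i$ are martingale differences with uniformly bounded moments of every order. Burkholder's and Minkowski's inequalities, together with Lemma 2.1(1), give
$$\big(E|T_H\xi(t)|^{\bar p}\big)^{2/\bar p}\le\frac C{n^2}\sum_iK_H(t,t_i)^2\le C\frac Hn .$$
By the same lemma,
$$\|T_H\bar c-c\|_p\le C\frac Hn\|c\|_p+C\|\bar c-c\|_p+\|S_Hc-c\|_p\to0$$
almost surely. Finally, $[Q1_{\{Q>L_n\}}]_p^p\le[Q]_{p+1}^{p+1}/L_n\to0$.

For general $c$, form $Q'$ and $Q''$ in the same way from $\sigma1_{\{c\le K\}}$ and $\sigma1_{\{c>K\}}$. Then $|Q-Q'|\le\sqrt{Q''}(\sqrt Q+\sqrt{Q'})$. By (3.8) and the Cauchy–Schwarz inequality,
$$\sup_n[Q-Q']_p\le C[c]_p^{1/2}[c1_{\{c>K\}}]_p^{1/2}\to0\qquad(K\to\infty).$$
The first claim now follows from the bounded case and the uniform boundedness of $T_H$. The last follows from
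$$Q1_{\{Q>L_n\}}\le2Q'1_{\{Q'>L_n/2\}}+2|Q-Q'|.\qquad\square$$

## 4 Volatility estimation: discontinuous prices

For integers $H_n\ge1$ and thresholds $u_n>0$, the estimator of Dare & Fengler (2017) is
$$V_n=T_{H_n}Y,\qquad Y_i=n(\Delta_iX)^21_{\{(\Delta_iX)^2\le u_n\}}. \tag{4.9}$$

**4.1 Assumption** *Almost surely, $c$ and $\gamma$ belong to $L^p[0,1]$, and $b$ belongs to $L^{p_*}[0,1]$, where $p_*=\max\{1,2p/(p+2)\}$.*

For $p\le2$ the drift condition is automatic.

### 4.1 The admissible tuning sequences

**4.1 Proposition** *For deterministic sequences $H_n$ and $u_n$, the following are equivalent.*

*(a) The sequences satisfy*
$$H_n\to\infty,\qquad nu_n\to\infty,\qquad\sup_nH_nu_n<\infty. \tag{4.10}$$

*(b) $\|V_n-c\|_p\to0$ in probability for every Itô semimartingale satisfying Assumption 4.1.*

*(c) The same convergence holds for every $X=\int_0^\cdot\sigma\,dW+L$, where $\sigma$ is deterministic, positive and continuous, and $L$ is an independent symmetric pure-jump Lévy process, possibly zero, with jumps bounded by one.*

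*Proof.* Clearly (b) implies (c).

**(a) implies (b).** Write $H=H_n$ and $u=u_n$. By (4.10), $H/n\to0$. After stopping, we may assume that $\int_0^1(c^p+\gamma^p)$ is bounded by a constant.

For real $x,z$ and $0<\eta\le1$,
$$\big|(x+z)^21_{\{(x+z)^2\le u\}}-x^2\big|\le\eta x^2+4x^21_{\{x^2>u/4\}}+\frac4\eta(z^2\wedge u).$$
Indeed, the left side is at most $u\vee x^2$, which suffices if $x^2$ or $z^2$ exceeds $u/4$. Otherwise it equals $|2xz+z^2|\le\eta x^2+2z^2/\eta$.

Take $x=\Delta_iM$ and $z=\Delta_i(X-M)$. Lemma 2.1(2) and (2.6) give
$$\|V_n-T_HQ\|_p\le C\Big(\eta\|Q\|_p+\|Q1_{\{Q>nu/4\}}\|_p+\eta^{-1}\mathcal N(X-M)^{1/p}\Big), \tag{4.11}$$
where, for a process $R$,
$$\mathcal N(R)=H^{p-1}\sum_B\Big(\sum_{I_i\subset B}(\Delta_iR)^2\wedge u\Big)^p. \tag{4.12}$$
Since $\eta$ is arbitrary, Proposition 3.1 reduces the claim to $\mathcal N(X-M)\to0$ in probability.

Fix $0<\varepsilon<1$ and write $X-X_0-M=J^\varepsilon+D^\varepsilon+N^\varepsilon$, where
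$$J^\varepsilon=x1_{\{|x|>\varepsilon\}}*\mu,\qquad D^\varepsilon=\int_0^\cdot b^\varepsilon_t\,dt,\qquad N^\varepsilon=x1_{\{|x|\le\varepsilon\}}*(\mu-\nu).$$
Here $|b^\varepsilon|\le|b|+\gamma/\varepsilon$, so $b^\varepsilon\in L^{p_*}$ because $p_*<p$. We have $\mathcal N(X-M)\le C\{\mathcal N(J^\varepsilon)+\mathcal N(D^\varepsilon)+\mathcal N(N^\varepsilon)\}$, and we bound the three terms separately.

*Large jumps.* The number $m$ of jumps of $J^\varepsilon$ is finite. Hence $\mathcal N(J^\varepsilon)\le H^{p-1}(mu)^p\le Cm^p/H\to0$.

*Drift.* Use $z^2\wedge u\le\sqrt u\,|z|$, the bound $u\le C/H$ and Hölder's inequality to get
$$\mathcal N(D^\varepsilon)\le CH^{p/p_*-1-p/2}\sum_B\Big(\int_B|b^\varepsilon|^{p_*}\Big)^{p/p_*}.$$
The exponent of $H$ is nonpositive. The sum tends to zero almost surely, because $p/p_*>1$ and $\max_B\int_B|b^\varepsilon|^{p_*}\to0$.

*Small jumps.* We use an inequality of Rosenthal type. Put $z_i=(\Delta_iN^\varepsilon)^2\wedge u$. Within one block, let $\Sigma=\sum z_i$ and $\Sigma'=\sum E_iz_i$, and let $\Sigma_i$ be the sum of the terms preceding $z_i$. The mean value theorem gives $\Sigma^p\le p\sum_i(\Sigma_i+u)^{p-1}z_i$. Conditioning term by term yields $E\Sigma^p\le pE\{(\Sigma+u)^{p-1}\Sigma'\}$. Since $\Sigma$ is bounded, Young's inequality implies
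$$E\Sigma^p\le C\big(E(\Sigma')^p+u^{p-1}E\Sigma'\big). \tag{4.13}$$

Let $\zeta^\varepsilon_t=\int_{|x|\le\varepsilon}x^2F_t(dx)$. Then $\Sigma'\le\int_B\mathcal E\zeta^\varepsilon$. Summing (4.13) over the blocks, and using Hölder's inequality and (1.3), we obtain
$$E\mathcal N(N^\varepsilon)\le C[\zeta^\varepsilon]_p^p+C(Hu)^{p-1}[\zeta^\varepsilon]_1 .$$
As $\zeta^\varepsilon\le\gamma$, dominated convergence shows that this bound vanishes with $\varepsilon$, uniformly in $n$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves (b).

**(c) implies (a).** If $H_n$ is bounded along a subsequence, then $V_n$ stays in a fixed finite-dimensional space along it. Some positive continuous $c$ lies outside that space, which contradicts (c). So $H_n\to\infty$.

Suppose that $nu_n\le K$ along a subsequence. Take $\phi$ as in Lemma 2.1(3) with $\int\phi=1$. Since $0\le Y\le K$, we have $|\int\phi V_n|\le C_\phi K$ whatever the data. This contradicts (c) for $X=\sigma W$ with a constant $\sigma^2>C_\phi K$. So $nu_n\to\infty$.

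Finally, suppose that $H_nu_n\to\infty$ along a subsequence. Define $x_n>0$ by
$$x_n^2=\min\{u_n/4,(H_n\wedge n)^{-1/2}\}.$$
Along the subsequence, $x_n\to0$, $nx_n^2\to\infty$ and $H_nx_n^2\to\infty$. Choose $n_1<n_2<\cdots$ in it such that
$$x_{n_j}^2\le4^{-j},\qquad(H_{n_j}x_{n_j}^2)^{p-1}\ge4^j.$$
Let $L^j$ be independent symmetric compound Poisson processes with jumps $\pm x_{n_j}$ and rates $\lambda_j=2^{-j}x_{n_j}^{-2}$. Then $L=\sum_jL^j$ is a Lévy process with $EL_1^2=1$, and $X=W+L$ is covered by (c).

Take $n=n_j$, so that $\lambda_j\to\infty$ and $\lambda_j/n\to0$. Call a cell good if $L^j$ jumps exactly once in it and $|\Delta_i(X-L^j)|\le x_n/2$. These events are independent, and by Chebyshev's inequality their common probability is $(1+o(1))\lambda_j/n$. With probability tending to one, there are therefore at least $\lambda_j/4$ good cells with $t_i\in[1/3,2/3]$.

On a good cell, $x_n^2/4\le(\Delta_iX)^2\le u_n$. Thus, with probability tending to one,
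$$H_n^{p-1}\sum_{t_i\in[1/3,2/3]}(Y_i/n)^p\ge4^{-p-1}2^{-j}(H_nx_n^2)^{p-1}\ge4^{-p-1}2^j .$$
Since $E\|Y\|_1\le2$, Lemma 2.1(4) gives $\|V_{n_j}\|_p\to\infty$ in probability. This contradicts (c). □

**4.1 Remark** For a Lévy measure $F$, Proposition 4.1 of Dare & Fengler (2017) assumes $u_n\downarrow0$, $H_n\uparrow\infty$ and
$$\frac{H_n\log n}{nu_n}\to0,\qquad H_n^2\int(x^2\wedge u_n^{1/2})\,F(dx)\to0.$$
If $F\ne0$, these conditions force $H_n^4u_n\to0$ and $H_n^5\log n/n\to0$, so they are strictly stronger than (4.10). Condition (4.10) involves neither $F$ nor $p$. It holds for every diverging $H_n=o(n)$ with $u_n=1/H_n$.

### 4.2 Necessity of the jump condition

Let $\Gamma:[0,1]\to[0,\infty]$ be integrable. Write $\mathcal X_\Gamma$ for the processes (1.1) with $X_0=0$, $b=0$, deterministic bounded $c\ge1$, and deterministic $F_t$ satisfying $\gamma\le\Gamma$.

**4.2 Proposition** *There are estimators $\hat c_n$ with $\|\hat c_n-c\|_p\to0$ in probability for each $X\in\mathcal X_\Gamma$ if and only if $\Gamma\in L^p$. If $\Gamma\notin L^p$ is continuous as a map into $[0,\infty]$, the impossibility persists when $c$ is required to be continuous.*

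No uniformity over the class is demanded here. For example, the bound $\gamma_t\le t^{-1/2}$ is too weak for consistency in $L^2$, even with continuous deterministic volatility.

*Proof.* Sufficiency follows from Proposition 4.1. Suppose that $\Gamma\notin L^p$ and that $\hat c_n$ is consistent. Starting from $n_0=1$, we construct functions $\phi_j$, integers $n_j$ and independent jump processes $J^j$, where $J^j$ has local jump variance $\phi_j$.

At stage $j$, choose $0<\varepsilon_j\le2^{-j}$ with $\varepsilon_j\|\Gamma\|_1\le4^{-j}/n_{j-1}$. Then choose $K_j$ so large that $\phi_j=\varepsilon_j(\Gamma\wedge K_j)$ has $\|\phi_j\|_p\ge3$. With a further independent Brownian motion $W'$, the process
$$X^j=W+J^1+\dots+J^{j-1}+\int_0^\cdot\sqrt{\phi_j}\,dW'$$
belongs to $\mathcal X_\Gamma$ and has spot variance $1+\phi_j$. By consistency there is $n_j>n_{j-1}$ such that, under $X^j$,
$$P(\|\hat c_{n_j}-1\|_p\ge2)\ge0.9.$$

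Let $J^j$ have symmetric jumps $\pm x_j$ at rate $\phi_j(t)/x_j^2$. As $x_j\downarrow0$, its $n_j$ increments converge in law to those of $\int\sqrt{\phi_j}\,dW'$. After the increments of $W$ are added, the densities converge pointwise, and hence the laws converge in total variation. Fix $x_j\le1$ so small that replacing the last term of $X^j$ by $J^j$ changes the law of the $n_j$ returns by at most $0.1$ in total variation.

Now set $X=W+\sum_jJ^j$, where the series converges as a sum of square-integrable martingales. This process has $c=1$ and $\gamma=\sum_j\phi_j\le\Gamma$. On the grid of size $n_j$, the tail $R=\sum_{l>j}J^l$ satisfies
$$E\sum_i(\Delta_iR)^2=\sum_{l>j}\|\phi_l\|_1\le4^{-j}/n_j.$$
Shifting the vector of $n$ Brownian increments by $z$ changes its law by at most $\sqrt n\,|z|$ in total variation. Conditioning on the jumps, we see that $R$ changes the law of the returns by at most $2^{-j}$. Under $X$, therefore,
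$$P(\|\hat c_{n_j}-c\|_p\ge2)\ge0.8-2^{-j}\qquad\text{for all }j,$$
which is a contradiction. If $\Gamma$ is continuous, so is every $\phi_j$. □

## 5 Volatility estimation: optimal rates

Fix $A>0$, and let
$$0<s\le1,\qquad(s-1/p)_+\le\alpha\le s,\qquad0\le r<2,\qquad1\le q\le\infty.$$
Put $\gamma^{(r)}_t=\int(|x|^r\wedge1)F_t(dx)$. Let $\beta=b$ if $r\ge1$. If $r<1$, let $\beta_t=b_t-\int_{|x|\le1}xF_t(dx)$, the drift when the jumps are left uncompensated.

**5.1 Definition** *The class $\mathcal C(s,\alpha,r,q)$ consists of the Itô semimartingales such that*

1. *almost surely, $c_t\le A$ and $|c_t-c_{t'}|\le A|t-t'|^\alpha$ for all $t\ne t'$;*
2. *$E\int_0^{1-x}|c_{t+x}-c_t|^p\,dt\le A^px^{sp}$ for $0<x<1$;*
3. *$[\gamma^{(r)}]_q\le A$ and $[\beta]_p\le A$.*

The volatility may vanish, may depend on $W$ and on the price jumps, and may itself jump when $\alpha=0$. For $q=1$, the jump condition says only that $E\sum_{t:\Delta X_t\ne0}(|\Delta X_t|^r\wedge1)\le A$. Define
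$$\delta_n=n^{-(1-r/2)},\qquad\theta=\frac{\alpha+1/p}{\alpha+1/(p\wedge q)},\qquad\psi_n=n^{-s/(2s+1)}+\delta_n^\theta. \tag{5.14}$$

We estimate $f=e^{-c/2}$ from $Z_i=\cos(\sqrt n\,\Delta_iX)$. Let $\mathcal K$ be the set of measurable functions $\phi:[0,1]\to[e^{-A/2},1]$ with $|\phi(t)-\phi(t')|\le A|t-t'|^\alpha$ for $t\neq t'$. This set contains $f$ and is closed and convex in $L^2$. Let $\Pi$ be the $L^2$ projection onto it.

For $H$ in $\mathcal H=\{1,2,4,\dots\}\cap[1,n]$, and with $\kappa$ from Lemma 2.2, put
$$\hat f_H=\Pi U_HZ,\qquad v_H=\kappa\sqrt{H/n},\qquad\mathcal B(H)=\max_{H'\in\mathcal H,\,H'\ge H}\big(\|\hat f_{H'}-\hat f_H\|_p-2v_{H'}\big)_+ .$$
Let $\hat H$ be the smallest minimizer of $\mathcal B(H)+2v_H$ over $\mathcal H$, and set
$$V_n^*=-2\log\hat f_{\hat H}. \tag{5.15}$$
This estimator depends on $p$, $\alpha$ and $A$, but not on $s$, $r$ or $q$.

**5.1 Proposition** *For parameters in the ranges above and $\mathcal C=\mathcal C(s,\alpha,r,q)$, there is $C<\infty$ such that, for all $n$,*
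$$C^{-1}\psi_n\le\inf_{\hat c}\sup_{X\in\mathcal C}E\|\hat c-c\|_p\le\sup_{X\in\mathcal C}E\|V_n^*-c\|_p\le C\psi_n. \tag{5.16}$$

**5.1 Remark** The jump-free rate is attainable on $\mathcal C$ exactly when $(1-r/2)\theta\ge s/(2s+1)$. Two cases with $p=2$ illustrate this.

- The choice $s=1/2$, $\alpha=0$ covers bounded variance processes that are Itô semimartingales with bounded characteristics. On this class the rate $n^{-1/4}$ is attainable if and only if $r\le2-1/(q\wedge2)$. The critical index moves from $3/2$ at $q\ge2$ down to $1$ at $q=1$.
- For Hölder volatility ($\alpha=s$) and $q=1$, the critical index is $1+(2s+1)^{-2}$.

For $q\ge p$ and $r>1$, the lower bound $\delta_n$ is in substance Corollary 3.9 of Liu (2026). For $q<p$ the jump term is larger by a power of $n$.

### 5.1 The upper bound

The jumps produce a bias that is small in $L^q$. The next lemma shows that projection turns it into a small error in $L^p$.

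**5.1 Lemma** *Let $1\le q\le p$ and $f\in\mathcal K$. For bounded measurable $y$ and $\rho$,*
$$\|\Pi(f+y+\rho)-f\|_p\le\|y\|_p+C\|\rho\|_q^\theta .$$

*Proof.* See Appendix A. □

**5.2 Lemma** *Let $q\le p$ and $X\in\mathcal C$. Then $Z=f+\xi+e+\rho$, where $\xi_i=Z_i-E_iZ_i$, the functions $\xi,e,\rho$ are bounded by $2$, and, uniformly over $\mathcal C$,*
$$[e]_p\le C(n^{-s}+n^{-1/2}),\qquad[\rho]_q\le C\delta_n .$$

*Proof.* For $t\in[t_i,t_{i+1}]$, let
$$G_t=\exp\Big(\mathrm i\sqrt n(X_t-X_{t_i})+\frac n2\int_{t_i}^tc_v\,dv\Big),$$
so that $|G_t|\le e^{A/2}$. By Itô's formula, $G_t-\int_{t_i}^tG_v\vartheta_v\,dv$ is a local martingale, where
$$\vartheta_t=\mathrm i\sqrt n\,b_t+\int\big(e^{\mathrm i\sqrt nx}-1-\mathrm i\sqrt nx1_{\{|x|\le1\}}\big)F_t(dx).$$
We have $|e^{\mathrm iz}-1|\le2|z|^r$ for $r<1$, and $|e^{\mathrm iz}-1-\mathrm iz|\le2|z|^r$ for $1\le r\le2$. Therefore
$$|\vartheta_t|\le\sqrt n\,|\beta_t|+2n^{r/2}\gamma^{(r)}_t .$$
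The local martingale is thus dominated by an integrable variable and is a martingale. Taking real parts gives
$$\big|E_i(Z_ie^{\bar c_i/2})-1|\le C\,\mathcal E\big(n^{-1/2}|\beta|+\delta_n\gamma^{(r)}\big)_i .$$

Put $m_0=c_0$ and $m_i=\bar c_{i-1}$ for $i\ge1$. These variables are $\mathcal F_{t_i}$-measurable. Replace $\bar c_i$ by $m_i$ in the last display and divide by $e^{m_i/2}$. On $I_i$ this gives
$$|E_iZ_i-f|\le C\Big\{|c-m|+\mathcal E\big(|c-m|+n^{-1/2}|\beta|\big)\Big\}+C\delta_n\mathcal E\gamma^{(r)} .$$
Split $E_iZ_i-f$ into $e+\rho$ in proportion to the two terms on the right. By (1.3), it remains to show that $[c-m]_p\le Cn^{-s}$.

The cell $I_0$ contributes at most $An^{-\alpha-1/p}\le An^{-s}$. For $t\ge1/n$,
$$|c_t-m(t)|\le n\int_0^{2/n}|c_t-c_{t-x}|1_{\{x\le t\}}\,dx .$$
Minkowski's inequality and condition 2 of Definition 5.1 complete the proof. □

*Proof of the upper bound in Proposition 5.1.* The classes decrease in $q$, so we may assume $q\le p$. Lemmas 2.2, 5.1 and 5.2 give, simultaneously for all $H$,
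$$\|\hat f_H-f\|_p\le\|U_Hf-f\|_p+\|U_H\xi\|_p+C\|e\|_p+C\|\rho\|_q^\theta. \tag{5.17}$$
Since $U_H1=1$, Minkowski's inequality and (2.7) yield
$$[U_Hf-f]_p\le C\int_0^1H(1+Hx)^{-4}x^s\,dx\le CH^{-s}.$$

Let $H_*$ be the largest element of $\mathcal H$ not exceeding $n^{1/(2s+1)}$, and put
$$D=\max_{H\in\mathcal H,\,H\ge H_*}\big(\|\hat f_H-f\|_p-v_H\big)_+ .$$
In (5.17), sum the approximation errors over dyadic $H\ge H_*$ and apply Lemma 2.2 to $\xi$. Since $\theta\le1$, Jensen's inequality handles the last term, and
$$ED\le C\big(H_*^{-s}+n^{-1/2}+n^{-s}+\delta_n^\theta\big)\le C\psi_n .$$

The triangle inequality gives $\mathcal B(H_*)\le2D$. By the definitions of $\mathcal B$ and $\hat H$,
$$\|\hat f_{\hat H}-\hat f_{H_*}\|_p\le\mathcal B(\hat H\wedge H_*)+2v_{\hat H\vee H_*}\le2\{\mathcal B(H_*)+2v_{H_*}\}.$$
Hence $\|\hat f_{\hat H}-f\|_p\le5(D+v_{H_*})$, and the expectation of this bound is at most $C\psi_n$. The result follows because the logarithm is Lipschitz on $[e^{-A/2},1]$. □

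### 5.2 The lower bound

The next lemma is a time-varying form of the device of Liu (2026). We prove it by an explicit construction, in the spirit of the martingales with prescribed marginals of Hobson (2016).

**5.3 Lemma** *Let $c_*>0$, and let $\phi:[0,1]\to[0,c_*]$ be measurable. For each $n$ there is an Itô semimartingale $X_t=\sqrt{c_*}\,W_t+\sum_{v\le t}\Delta X_v$, with finitely many jumps, whose returns are independent with laws $N(0,\int_{I_i}(c_*+\phi))$. For $t\in I_i$ and $0\le m\le2$, it satisfies*
$$\int xF_t(dx)=0,\qquad\int|x|^mF_t(dx)\le Cn^{1-m/2}\bar\phi_i,$$
*where $C$ depends only on $c_*$.*

*Proof.* See Appendix A. □

*Proof of the lower bound in Proposition 5.1.* Put $c_*=A/2$ and $\Lambda(t)=(t\wedge(1-t))_+$. Below, $\varepsilon>0$ is a sufficiently small constant.

*The first term.* This is the usual hypercube argument (Tsybakov, 2009, Chapter 2). Let $N=\lceil n^{1/(2s+1)}\rceil$, and consider continuous driftless prices with
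$$c^\omega(t)=c_*+\varepsilon N^{-s}\sum_{j=0}^{N-1}\omega_j\Lambda(Nt-j),\qquad\omega\in\{0,1\}^N .$$
These functions are $s$-Hölder with constant $\varepsilon$, so the processes belong to $\mathcal C$. If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the Gaussian return vectors is at most $Cn\|c^\omega-c^{\omega'}\|_2^2\le C\varepsilon^2\le1/2$.

By Pinsker's inequality, under the uniform prior every rule misidentifies each $\omega_j$ with probability at least $1/4$. Apply this to the rule that picks the value closer to $\hat c$ in $L^1[j/N,(j+1)/N]$. Each error costs at least $\varepsilon N^{-s-1}/8$ in $L^1$. Since $\|\cdot\|_p\ge\|\cdot\|_1$, the maximal risk is at least $\varepsilon N^{-s}/32$.

*The second term.* If $q>p$, take $\phi\equiv\varepsilon\delta_n$. If $q\le p$, take
$$\phi(t)=\varepsilon\lambda^\alpha\Lambda(t/\lambda),\qquad\lambda=\delta_n^{1/(\alpha+1/q)}.$$
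In both cases $\phi$ is $\alpha$-Hölder with constant $\varepsilon$, and
$$0\le\phi\le\varepsilon,\qquad\|\phi\|_q\le\varepsilon\delta_n,\qquad\|\phi\|_p\ge\varepsilon\delta_n^\theta/4 .$$
In the second case, since $\alpha\ge s-1/p$,
$$\int_0^{1-x}|\phi(t+x)-\phi(t)|^p\,dt\le2\lambda\,\varepsilon^p\lambda^{\alpha p}(x/\lambda)^{sp}\le2\varepsilon^px^{sp}.$$
So the continuous process $X'=\int_0^\cdot\sqrt{c_*+\phi}\,dW$ belongs to $\mathcal C$ in both cases.

Let $X$ be the process of Lemma 5.3. It satisfies $[\gamma^{(r)}]_q\le C\delta_n^{-1}\|\phi\|_q\le C\varepsilon$. If $r<1$, then $\beta=0$. If $r\ge1$, then
$$|\beta_t|=\Big|\int_{|x|>1}xF_t(dx)\Big|\le\int x^2F_t(dx)\le C\varepsilon.$$
Hence $X\in\mathcal C$ as well.

The observations of $X$ and $X'$ have the same law, while their spot variances differ by $\phi$. The two risks of any estimator therefore sum to at least $\|\phi\|_p\ge\varepsilon\delta_n^\theta/4$. □

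The same pair of processes shows why $V_n^*$ must be given $\alpha$. Liu & Gao (2017) found related obstacles to adaptation for contaminated densities.

**5.1 Corollary** *Let $q<p$ and $(s-1/p)_+\le\alpha_1<\alpha_2\le s$, and let $\theta_1<\theta_2$ be the corresponding exponents in (5.14). Suppose that $(1-r/2)\theta_1<s/(2s+1)$. Then, for each $n$, every estimator exceeds the minimax rate by at least a constant times a fixed positive power of $n$ on one of the classes $\mathcal C(s,\alpha_1,0,\infty)$ and $\mathcal C(s,\alpha_2,r,q)$.*

*Proof.* Construct $X$ and $X'$ with $\alpha=\alpha_1$. The continuous process $X'$ lies in the first class. The process $X$ has constant volatility, so it lies in the second. One of the two risks is at least $\varepsilon\delta_n^{\theta_1}/8$, whereas both minimax rates are $O(n^{-s/(2s+1)}+\delta_n^{\theta_2})$. □

## 6 Conclusion

The integrability in time of the jump activity governs global volatility estimation. Under Assumption 4.1, the thresholded Gabor estimator is consistent for all processes exactly when its tuning satisfies (4.10). No estimator succeeds under an integrable jump envelope outside $L^p$. On the classes of Definition 5.1, the same boundary $q=p$ separates the two forms of the minimax rate. We have not treated microstructure noise, the uniform norm, or smoothness above one.

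## Appendices

## A Proofs

*Proof of Lemma 2.1.* For $|x|\le\ell<1/a$ we have $1/\sin(\pi ax)=1/(\pi ax)+O(1)$. Also $w(t,t')=a+O(|t-t'|)$, and $w$ vanishes for $|t-t'|\ge\ell$. Thus (2.4) gives, uniformly in $H$ and on $[0,1]^2$,
$$K_H(t,t')=k_\Omega(t-t')+O(1),\qquad k_\Omega(x)=\frac{\sin\Omega x}{\pi x}. \tag{A.18}$$
This proves the kernel bound.

Extend functions on $[0,1]$ by zero. Let $P_H$ denote periodization with period $1/a$, followed by the Fourier partial sum of order $H$. Then
$$S_Hf=a^{-1}\sum_kg_kP_H(\tilde g_kf).$$
By M. Riesz's theorem, Fourier partial sums are uniformly bounded and converge in $L^p$ for $1<p<\infty$. Since $\ell<1/a$ and $\sum_kg_k\tilde g_k=a$, part 1 follows.

For part 2, take a real $\phi$ with $\|\phi\|_{p'}\le1$, and put
$$\varphi(t')=\int_0^1K_H(t,t')\phi(t)\,dt=a^{-1}\sum_k\tilde g_k(t')P_H(g_k\phi)(t').$$
Riesz's theorem gives $\|\varphi\|_{p'}\le C$, and Bernstein's inequality for trigonometric polynomials gives $\|\varphi'\|_{p'}\le CH$ (Zygmund, 2002). Let $\varphi^\circ$ equal $\varphi(t_i)$ on $I_i$. Then
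$$\int\phi\,T_Hy=\int y\varphi^\circ,\qquad\int\phi\,S_Hy=\int y\varphi .$$
On $I_i$ we have $|\varphi^\circ-\varphi|\le\int_{I_i}|\varphi'|$, so $\|\varphi^\circ-\varphi\|_{p'}\le CH/n$. Duality gives the first inequality.

On each block, $|\varphi^\circ|\le\mathcal A|\varphi|+(2/H)\mathcal A|\varphi'|$. The right side is constant on blocks and has $L^{p'}$ norm at most $C$. Hence $|\int y\varphi^\circ|\le C\|\mathcal A|y|\|_p$, which gives the second inequality.

In part 3, each $g_k\phi$ has a Lipschitz periodization, whose Fourier coefficients are absolutely summable. So $\|\varphi\|_\infty\le C_\phi$ for all $H$, and the claim follows.

For part 4, take a Lipschitz $\chi$ with $1_{[1/3,2/3]}\le\chi\le1_{[1/4,3/4]}$. For $t'\in[0,1]$ and all real $t$,
$$|\chi(t)K_H(t,t')-k_\Omega(t-t')\chi(t')|\le\frac C{1+|t|}.$$
For $t\in[0,1]$ this follows from (A.18) and the Lipschitz property. For other $t$ it follows from the support of $\chi$. The right side belongs to $L^p(\mathbb R)$. With $m_i=\chi(t_i)y_i/n$, we get
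$$\Big\|\sum_im_ik_\Omega(\cdot-t_i)\Big\|_{L^p(\mathbb R)}\le\|T_Hy\|_p+C\|y\|_1 .$$

The probability density $\Phi(x)=(1-\cos\Omega x)/(\pi\Omega x^2)$ has Fourier transform supported in $[-\Omega,\Omega]$, so $\Phi*k_\Omega=\Phi$. Convolution with $\Phi$ is a contraction, and $m_i\ge0$. The $p$-th power of the left side is therefore at least
$$\int_{\mathbb R}\Big(\sum_im_i\Phi(t-t_i)\Big)^pdt\ge\sum_im_i^p\int_{\mathbb R}\Phi^p\ge C^{-1}H^{p-1}\sum_im_i^p .\qquad\square$$

*Proof of Lemma 2.2.* The kernel of $\tilde S_H$ is $w(t,t')J_H(a(t-t'))$. It is nonnegative and, since $a\ell<1$, at most $CH(1+H|t-t'|)^{-4}$. For a small fixed $\varepsilon>0$, it is at least $H/C$ when $|t-t'|\le\varepsilon/H$. Hence $\tilde S_H1\ge1/C$ on $[0,1]$, and (2.7) follows. Young's convolution inequality gives the bounds on $L^m$, and also
$$\|U_Hy\|_p\le CH^{1/2-1/\bar p}\|y\|_2 .$$

Let $G_i$ be independent $N(0,2\pi)$ variables, independent of $\xi$. A centred variable in $[-2,2]$ is dominated in convex order by a symmetric variable with values $\pm2$. The latter can be taken to be $E(G_i\mid\operatorname{sgn}G_i)$, so it is in turn dominated by $G_i$. Replace the coordinates of $\xi$ one at a time, starting with the last and conditioning on the past. This gives $E\Psi(\xi)\le E\Psi(G)$ for every convex Lipschitz $\Psi$, so it suffices to prove the last claim for $G$.

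Each $U_HG(t)$ is centred Gaussian, with variance at most $2\pi n^{-1}\int U_H(t,t')^2dt'\le CH/n$. We can therefore choose $\kappa$ such that $E\|U_HG\|_p\le(\kappa/2)\sqrt{H/n}$ for all $H$ and $n$. The map $y\mapsto\|U_Hy\|_p$ has Euclidean Lipschitz constant at most $CH^{-1/\bar p}\sqrt{H/n}$. Integrating the Gaussian concentration inequality gives
$$E\big(\|U_HG\|_p-\kappa\sqrt{H/n}\big)_+\le C\sqrt{H/n}\,\exp(-H^{2/\bar p}/C).$$
The sum over $H$ is at most $Cn^{-1/2}$. □

*Proof of Lemma 5.1.* We first show that $\Pi$ contracts every $L^m$ distance, $1\le m<\infty$, between bounded functions. The argument is the standard one for completely accretive operators (Bénilan & Crandall, 1991).

Let $d=\Pi z-\Pi z'$, and let $\varphi$ be nondecreasing and 1-Lipschitz with $\varphi(0)=0$. Each value of $\Pi z-\varphi(d)$ is a convex combination of the corresponding values of $\Pi z$ and $\Pi z'$. The same is true of each increment. Hence $\Pi z-\varphi(d)\in\mathcal K$, and likewise $\Pi z'+\varphi(d)\in\mathcal K$. The variational inequalities for the two projections give
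$$\langle z-\Pi z,\varphi(d)\rangle\ge0\ge\langle z'-\Pi z',\varphi(d)\rangle,$$
and so $\langle d,\varphi(d)\rangle\le\langle z-z',\varphi(d)\rangle$.

By scaling and bounded approximation on $[-1,1]$, this extends to $\varphi(x)=\operatorname{sgn}(x)|x|^{m-1}$. Hölder's inequality then yields $\|d\|_m\le\|z-z'\|_m$.

Consequently, $\|\Pi(f+y+\rho)-\Pi(f+\rho)\|_p\le\|y\|_p$, and $d:=\Pi(f+\rho)-f$ satisfies $\|d\|_q\le\|\rho\|_q$. Let $D=\|d\|_\infty\le1$. If $\alpha>0$, the Hölder condition gives $|d|\ge D/2$ on an interval of length at least $D^{1/\alpha}/C$. Therefore
$$D\le C\|d\|_q^{\alpha/(\alpha+1/q)},$$
which is trivially true for $\alpha=0$ as well. Finally,
$$\|d\|_p\le D^{1-q/p}\|d\|_q^{q/p}\le C\|d\|_q^\theta.\qquad\square$$

*Proof of Lemma 5.3.* Fix $\eta\in[0,1]$. We construct a process $R$ on $[0,1]$, equal to a standard Brownian motion plus finitely many jumps, such that $R_1\sim N(0,1+\eta)$.

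There are no jumps before time $1/2$. For $t\in[1/2,1]$, let $\varphi_t$ be the centred normal density with variance $\varsigma_t=t+\eta(2t-1)\in[1/2,2]$. Then
$$\partial_t\varphi_t=\tfrac12\varphi_t''+\eta\varphi_t'',\qquad\varphi_t''(x)=\varphi_t(x)\frac{x^2-\varsigma_t}{\varsigma_t^2}.$$
The positive and negative parts of $\varphi_t''$ are even and have the same integral $m_t$.

From state $x$, let $R$ jump at rate $\eta(\varsigma_t-x^2)_+/\varsigma_t^2\le2\eta$, to a point $y$ with density
$$\Big(1+\frac xy\Big)\frac{(\varphi_t'')_+(y)}{m_t}.$$
Jumps occur only with $|x|<\sqrt{\varsigma_t}<|y|$, so this expression is nonnegative. By symmetry, it has integral one and mean $x$. Since the rate is bounded, the process exists by interlacing.

The jump sizes have conditional mean zero. Their absolute moments of order $m\in[0,2]$ are uniformly bounded, because $|y-x|\le2|y|$ and $1+x/y\le2$.

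Let $\mathcal L_t$ be the forward operator of the jump part. It is uniformly bounded on finite signed measures in total variation. Under $\varphi_t$, the outflow is $\eta(\varphi_t'')_-$. The inflow is $\eta(\varphi_t'')_+$, since the term $x/y$ integrates to zero against the even outflow. Thus $\mathcal L_t\varphi_t=\eta\varphi_t''$.

Let $\mathcal P_t$ be the heat semigroup. Both the law of $R_t$ and the density $\varphi_t$ solve
$$\pi_t=\mathcal P_{t-1/2}\varphi_{1/2}+\int_{1/2}^t\mathcal P_{t-v}\mathcal L_v\pi_v\,dv. \tag{A.19}$$
For the law of $R_t$ this follows from Itô's formula, and for $\varphi_t$ from the differential equation above. Gronwall's inequality in total variation shows that the two solutions coincide. In particular, $R_1\sim N(0,1+\eta)$.

Now take independent processes $R^i$ with $\eta_i=\bar\phi_i/c_*$. Set $X_0=0$ and
$$X_t=X_{t_i}+\sqrt{c_*/n}\;R^i_{n(t-t_i)},\qquad t\in[t_i,t_{i+1}].$$
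This process has spot variance $c_*$ and the required returns. Jump rates are multiplied by $n$ and jump sizes by $\sqrt{c_*/n}$, which gives the stated bounds. □
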